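\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\CS}{\mathcal{C}_{\mathrm{S}}}
\newcommand{\Av}{\bar{\Delta}}

\begin{document}
\title{On the Price of Hard Deadlines for the Age of Information in Quorum Multicast Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server multicasts status updates to $N$ devices, and an update reduces the age of information (AoI) only if a quorum of $K$ devices acknowledges it. The usual protocol waits for the quorum until a hard deadline and then restarts with a fresh update. We determine how much this protocol can lose against the optimal policy, in the worst case over i.i.d.\ service times of at least one time unit, with instantaneous acknowledgements. Suppose that the optimal average AoI is at most $R$. The worst-case average AoI of the best hard deadline is then of order $R^{1/(1-(1-1/K)^K)}$ for every fixed $K\ge2$ and every $N\ge K$. It is of order $R^2$ when $K$ is a fixed fraction $\alpha\in(0,1)$ of an unbounded $N$. In contrast, one deadline for each of the first $K$ acknowledgements always comes within a factor $2$ of the optimum. When only $m$ distinct deadlines are allowed, we show that: 1) the worst-case exponent for fixed $K$ tends to $U(m)/(U(m)-1)$ as $K$ grows, where $U$ is the renewal function of the uniform distribution; and 2) the exponent for unbounded $N$ and proportional $K$ is $1+1/(m+O(\log m))$.
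\end{abstract}

\section{Introduction}
Many Internet of Things (IoT) applications need a group of devices to act on the same recent information. Freshness is commonly measured by the \textit{age of information} (AoI), which is the time since the information in use was generated \cite{kaul}. When an update is slow to arrive, the server must choose between waiting for it and starting again with a fresh one. The simplest way to make this choice is a hard deadline.

For unicast transmission, this simple choice has a firm justification. Luby, Sinclair and Zuckerman \cite{lsz} proved that a fixed cutoff minimizes the mean time to success of a restartable task, whatever the distribution of its duration. The authors in \cite{champati} studied fixed preemption thresholds for the peak AoI, and the authors in \cite{arafa} combined a cutoff with waiting to reduce the average AoI. Optimal age-dependent preemption for general service times was studied in \cite{tailor}. For tasks that reveal their progress, Streeter \cite{streeter} showed that it is optimal to repeat the stopping rule with the best ratio of success probability to mean cost, and reported experimental gains over fixed cutoffs.

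For multicast transmission, the authors in \cite{zhong} proposed to terminate an update once $K$ of the $N$ devices have acknowledged it. Li, Zhou and Chen \cite{li} added a hard deadline, computed the average AoI for shifted exponential service times, and observed that the deadline has an optimal value. They treated random deadlines in \cite{li2}, and adaptive preemption for rateless multicast was studied in \cite{lin}. The same ``quorum or deadline'' rule governs rounds of federated learning, where a round that misses its quorum is discarded \cite{bonawitz,cafe}. Quorum times and retry timeouts are also analyzed in \cite{clocks}. The rule ignores the first $K-1$ acknowledgements, although they indicate whether the quorum is likely to arrive. To our knowledge, the cost of ignoring them has not been determined.

In this paper, we determine that cost. We keep the transmission model of \cite{li} and allow an arbitrary service time distribution. We take literally the premise of \cite{li} that an update which misses its quorum is useless, so only updates that reach the quorum reduce the age. This differs from the formulas of \cite{zhong,li,li2}, which credit every individual reception, and our results do not concern that accounting. Let the minimum service time be the unit of time, and let $R$ bound the optimal average AoI. Our contributions are the following.
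\begin{itemize}
\item We show that a separate deadline for each of the first $K$ acknowledgements comes within a factor $2$ of the optimal average AoI. We also give an expression for the best average AoI with $m$ distinct deadlines. It holds for every distribution and every $N$, up to factors depending only on $K$.
\item We show that a single hard deadline can lose a polynomial factor as soon as $K\ge2$, even if it is randomized and adapted to the past. For fixed $K$, its worst-case average AoI is of exact order $R^{\gamma_K}$, where $\gamma_K=1/(1-(1-1/K)^K)$. Shifted Weibull service times attain this order. If $K$ is a fixed fraction $\alpha\in(0,1)$ of an unbounded $N$, the exact order is $R^2$.
\item We quantify the value of each additional deadline. With $m$ deadlines, the worst-case exponent for fixed $K$ converges as $K\to\infty$ to an explicit constant $\Gamma_m\approx1+1/(2m)$. For unbounded $N$ and proportional $K$, the exponent lies between $1+1/(m+\log_2m+5)$ and $1+1/m$. Thus no fixed number of deadlines is within a constant factor of optimal for all quorum sizes.
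\end{itemize}
The constant $\Gamma_m$ is obtained by reducing the placement of deadlines to the inspection game of Diamond \cite{diamond}.

Section \ref{model} defines the model and the policies. Section \ref{analysis} states the results, Section \ref{disc} evaluates and discusses them, and Section \ref{con} concludes. The longer proofs are in the Appendix.

\section{System Model}\label{model}
A server transmits one time-stamped update at a time to $N$ devices. Update $j$ needs time $T_{n,j}\in[1,\infty]$ to reach device $n$, where $\infty$ represents a loss. The unit of time thus plays the role of the shift $c$ in \cite{li}. The $T_{n,j}$ are independent and identically distributed (i.i.d.). Their cumulative distribution function (CDF) $F$ is known to the server and is not identically zero. Each reception produces an immediate, error-free acknowledgement (ACK).

For a given update, let $A(t)$ be the number of devices with service time at most $t$, and let $T_N(k)$ be the $k$-th smallest service time. The update is \textit{served} at its $K$-th ACK, unless the server has \textit{dropped} it earlier. Either event terminates its transmission for good. An ACK that arrives at the instant of a decision is counted first.

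The instantaneous AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the generation time of the latest served update, or $0$ if there is none. The average AoI is
\begin{equation}
\Av=\limsup_{\tau\to\infty}\frac1\tau\,\E\int_0^\tau\Delta(t)\,dt .
\end{equation}
A \textit{policy} decides causally when to generate and drop updates. It may randomize and idle, and it generates finitely many updates in any bounded interval. Dropping an update before one time unit has passed is equivalent to idling, so we assume that each transmission lasts at least one unit. We write $\Av^*$ for the infimum of $\Av$ over all policies.

A \textit{deadline vector} is $\mathbf d=(d_1,\ldots,d_K)$ with $1\le d_1\le\cdots\le d_K<\infty$. It drops the update at the first $d_k$ for which $T_N(k)>d_k$. Let $\mathcal D_m$ be the set of vectors with at most $m$ distinct entries. The hard deadline $T_{\mathrm D}$ of \cite{li} is $(T_{\mathrm D},\ldots,T_{\mathrm D})\in\mathcal D_1$.

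An \textit{$m$-deadline policy} assigns a vector in $\mathcal D_m$ to each update when it is generated. The choice may be random and may depend on the whole past, and idling is allowed. We write $\Av_m$ for the infimum of $\Av$ over these policies. In particular, $\Av_1$ covers fixed, random and age-dependent hard deadlines. We study the worst case
\begin{equation}
\Psi_m^{N,K}(R)=\sup\{\Av_m:\ F\text{ is such that }\Av^*\le R\},\qquad R\ge2 .
\end{equation}
The set is nonempty, because $T_{n,j}\equiv1$ gives $\Av^*\le3/2$.

The symbols $\lesssim_K$ and $\asymp_K$ denote inequality and equality up to positive factors that depend only on $K$. Logarithms are natural unless a base is shown.

\section{Analysis of Average AoI}\label{analysis}
We first reduce the average AoI to a quantity that involves one update, and evaluate this quantity for fixed $K$. We then treat one deadline, $m$ deadlines and large networks in turn.

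\subsection{Mean Time per Served Update}
A \textit{rule} is a causal, possibly randomized, way of terminating one update. Let $X\ge1$ be its termination time, $\CS$ the event that the update is served, and $p=\Prb(\CS)$. Repeating the rule serves one update every
\[
\ell=\E[X]/p
\]
time units on average \cite{lsz,streeter}, with $\ell=\infty$ if $p=0$. Let $L^*$ be the infimum of $\ell$ over all rules, and let $L_m$ be its infimum over $\mathcal D_m$. Both are finite and at least $1$.

\begin{prop}\label{p1}
For all $F$, $N$, $K$ and $m$:
\begin{enumerate}
\item[(a)] $L^*\le\Av^*$ and $L_m\le\Av_m\le2L_m$.
\item[(b)] $L_K=L^*$ and $L_m\le(2L^*)^{1+1/m}$.
\item[(c)] If $1-F(s+t)\le(1-F(s))(1-F(t))$ for all $s,t\ge0$, then $L_1=L^*$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix A.\end{proof}

Hence $\Av^*\le\Av_K\le2L^*\le2\Av^*$, so one deadline per ACK is always nearly optimal. For $K=1$, the identity $L_K=L^*$ is the fixed cutoff theorem of \cite{lsz}. Part (c) is a form of the classical fact that restarting does not speed up a ``new better than used'' task. It applies to shifted exponential service times, for which $\Av_1\le2\Av^*$. The losses found below are therefore invisible under that distribution.

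\subsection{Average AoI for a Fixed Quorum Size}
Define
\begin{equation}\label{H}
q(t)=\min\{1,NF(t)\},\qquad
H(\mathbf d)=\max_{1\le k\le K}\frac{d_k}{\prod_{i=k}^Kq(d_i)},\qquad
H_m=\inf_{\mathbf d\in\mathcal D_m}H(\mathbf d).
\end{equation}
The $k$-th term of $H(\mathbf d)$ has a simple meaning. For each served update, roughly $1/\prod_{i\ge k}q(d_i)$ updates meet their first $k-1$ deadlines, and each of them may run until $d_k$.

\begin{prop}\label{p2}
For all $F$, $N$, $K$ and $m$, we have $(4K)^{-K}H_m\le L_m\le K(4K)^KH_m$. Consequently,
\begin{equation}\label{equiv}
\Av_m\asymp_KH_m\qquad\text{and}\qquad\Av^*\asymp_KH_K .
\end{equation}
\end{prop}
\begin{proof}See Appendix B.\end{proof}

\subsection{Price of a Single Hard Deadline}
We first evaluate \eqref{equiv} for shifted Weibull service times. The shape $\beta=1$ is the shifted exponential distribution.

\begin{prop}\label{p3}
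Let $0<\beta\le1$, $S\ge1$, and $F(t)=1-\exp\{-N^{-1}((t-1)/S)^\beta\}$ for $t\ge1$. Then
\[
\Av^*\asymp_KS^{1-(1-\beta)^K}\qquad\text{and}\qquad\Av_1\asymp_KS^{\min\{1,K\beta\}} .
\]
\end{prop}
\begin{proof}See Appendix C.\end{proof}

For $K\ge2$, the two exponents differ for every $\beta<1$. The next result shows that, up to constants, no distribution is worse than the shape $\beta=1/K$.

\begin{thm}\label{t1}
For all $N\ge K\ge2$ and $R\ge2$,
\begin{equation}
\Psi_1^{N,K}(R)\asymp_KR^{\gamma_K},\qquad\gamma_K=\frac1{1-(1-1/K)^K}.
\end{equation}
\end{thm}
\begin{proof}
For large $R$, the lower bound is Proposition \ref{p3} with $\beta=1/K$. For bounded $R$, it follows from $\Av_1\ge1$.

For the upper bound, take any $\mathbf d$ with $H(\mathbf d)<\infty$, and put
\begin{equation}\label{logs}
\rho=\log H(\mathbf d),\qquad\varphi_k=-\log q(d_k),\qquad\Phi_k=\sum_{i=k}^K\varphi_i,\qquad\Phi_{K+1}=0 .
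\end{equation}
By \eqref{H}, $0\le\log d_k\le\rho-\Phi_k$. Let $\delta=\log H_1-\rho$. Using $d_k$ as the only deadline gives
\[
\delta\le\log d_k+K\varphi_k-\rho\le(K-1)\Phi_k-K\Phi_{k+1}.
\]
Equivalently, $\Phi_{k+1}+\delta\le(1-1/K)(\Phi_k+\delta)$. Iterating over $k$ and using $\Phi_1\le\rho$, we obtain
\[
\log H_1-\rho=\delta\le(1-1/K)^K(\rho+\delta)=(1-1/K)^K\log H_1 .
\]
Thus $H_1\le H(\mathbf d)^{\gamma_K}$. Take the infimum over $\mathbf d$ and apply \eqref{equiv}.
\end{proof}

\subsection{Price of $m$ Deadlines}
For $x\ge0$, let $U(x)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $x$. Put $U(x)=0$ for $x<0$. This renewal function satisfies
\begin{equation}\label{renew}
U(x)=1+\int_{x-1}^xU(y)\,dy,\qquad x\ge0 .
\end{equation}
For example, $U(1)=e$, $U(2)=e^2-e$ and $U(3)=e^3-2e^2+e/2$. The sum overshoots $x$ by at most $1/2$ on average, so Wald's identity gives $2x\le U(x)\le2x+1$. Define
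\begin{equation}
\Gamma_m=\frac{U(m)}{U(m)-1},\qquad\text{so that}\qquad1+\frac1{2m}\le\Gamma_m\le1+\frac1{2m-1}.
\end{equation}

On a logarithmic time axis, choosing $m$ deadlines turns out to mean fitting an $m$-step staircase under the nondecreasing function $1/\log(1/q)$. The area of the staircase counts the ACKs that can be demanded. For a function $\psi$ on $[0,1]$ and points $0\le w_1\le\cdots\le w_m\le1$, put $w_{m+1}=\Gamma_m$ and
\begin{equation}
G_\psi(\mathbf w)=\sum_{i=1}^m(w_{i+1}-w_i)\,\psi(w_i).
\end{equation}

\begin{prop}\label{p4}
\begin{enumerate}
\item[(a)] For every nonnegative, nondecreasing, right-continuous $\psi$, some $\mathbf w$ satisfies $G_\psi(\mathbf w)\ge\int_0^1\psi$.
\item[(b)] There is a continuous nondecreasing $\psi$, with $\psi(0)=1$ and $\psi(1)=U(m)$, such that $G_\psi(\mathbf w)\le\int_0^1\psi$ for every $\mathbf w$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix D.\end{proof}

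Proposition \ref{p4} is a reformulation of the inspection game with linear loss, which was solved by Diamond \cite{diamond}. In that game, $\psi/\psi(1)$ is the CDF of the time of an event and the $w_i$ are the inspection times. We include a proof for completeness. Our contribution is its consequence for deadlines.

\begin{thm}\label{t2}
For all $N\ge K>m\ge1$ and $R\ge2$,
\begin{equation}
R^{\Gamma_m/(1+2m/K)}\ \lesssim_K\ \Psi_m^{N,K}(R)\ \lesssim_K\ R^{\Gamma_m(1+(m-1)/K)} .
\end{equation}
\end{thm}
\begin{proof}See Appendix E.\end{proof}

Both exponents converge to $\Gamma_m$ as $K\to\infty$. The lower exponent exceeds $1$ whenever $K>4m^2$.

\subsection{Large Networks}
Theorems \ref{t1} and \ref{t2} fix $K$ while $R$ grows. We now let the quorum grow with the network. For $\alpha\in(0,1)$, define
\[
\Psi_m^\alpha(R)=\sup_N\Psi_m^{N,\lceil\alpha N\rceil}(R).
\]

\begin{thm}\label{t3}
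For all $N$, $K$, $m$ and $R\ge2$, we have $\Psi_m^{N,K}(R)\le8R^{1+1/m}$. Moreover, for every $\alpha\in(0,1)$:
\begin{enumerate}
\item[(a)] $R^2/108\le\Psi_1^\alpha(R)\le8R^2$ for all $R\ge2$.
\item[(b)] For every $m$ and all sufficiently large $R$,
\[
R^{1+1/(m+\log_2m+5)}\le\Psi_m^\alpha(R)\le8R^{1+1/m}.
\]
\end{enumerate}
\end{thm}
\begin{proof}See Appendix F.\end{proof}

\section{Performance Evaluation and Discussions}\label{disc}
The values in this section are computed from the formulas above.

\emph{Exponents.} For a single deadline, $\gamma_2=4/3$, $\gamma_3=27/19$ and $\gamma_7\approx1.515$. The limit is $\Gamma_1=e/(e-1)\approx1.582$. A second deadline lowers this limit to $\Gamma_2\approx1.272$, and a third lowers it to $\Gamma_3\approx1.176$. The order of limits matters. If the network grows before $R$ does, the exponent of a single deadline is $2$ instead of $e/(e-1)$. For large $m$, the excess of the exponent over $1$ is then about twice as large as $\Gamma_m-1$.

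\emph{An example with two devices.} Let $N=K=2$. Let the service time take values in $\{1,\varepsilon^{-2},\infty\}$, with $F(1)=\varepsilon^2$ and $F(\varepsilon^{-2})=\varepsilon$. The only hard deadlines worth considering are $1$ and $\varepsilon^{-2}$, and both have $\ell\ge\varepsilon^{-4}-1$. The vector $(1,\varepsilon^{-2})$ waits for the slow ACK only after receiving a fast one. It has $\E[X]<3$ and $p=2\varepsilon^3-\varepsilon^4$. For $\varepsilon=0.01$, formula \eqref{exact} shows that its average AoI is more than $65$ times smaller than $\Av_1$.

\emph{Number of deadlines.} By Proposition \ref{p1}, $m=\min\{K,\lceil\log_2(2\Av^*)\rceil\}$ deadlines always give $\Av_m\le8\Av^*$. The server then needs the ACK count at only $m$ instants per update, in addition to detecting the quorum.

\emph{AoI at the devices.} Suppose that each served update is adopted only by the $K$ devices that acknowledged it first, with ties broken at random. Let $L$ be $L_m$ or $L^*$, according to the class of policies. The best AoI averaged over devices then lies between $NL/(2K)$ and $2NL/K$. For the upper bound, replace $p$ by $pK/N$ in \eqref{exact}. For the lower bound, the summation argument in Appendix A shows that at most $K\tau/L$ adoptions are expected by time $\tau$. A device with $a$ adoptions accumulates an age area of at least $\tau^2/(2(a+1))$, and Jensen's inequality completes the argument. All our exponents therefore hold for this metric, once it is divided by $N/K$.

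\emph{Scope.} The theorems are worst-case statements. The distributions used in the lower bounds have widely separated time scales, and Proposition \ref{p1}(c) identifies a class on which a hard deadline is safe. For $m\ge2$, we have determined the exponents only asymptotically: as $K\to\infty$ in Theorem \ref{t2}, and as $m\to\infty$ in Theorem \ref{t3}. Their exact values for general finite parameters remain open.

\section{Conclusions}\label{con}
We compared deadline policies with optimal policies for multicast in which only updates that reach a quorum reduce the age. For i.i.d.\ service times, a hard deadline is within a factor $2$ of optimal when $K=1$, but it can lose a polynomial factor for every $K\ge2$. We found the exact order of this loss for each fixed quorum size and for large networks. Deadlines on intermediate ACK counts repair it. With $m$ of them, the excess exponent is about $1/(2m)$ for large fixed quorums and, for large $m$, about $1/m$ for large networks. With $K$ of them, the loss is at most a factor $2$.

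\section*{Appendix}
\subsection*{A. Proof of Proposition \ref{p1}}
\emph{Lower bounds in (a).} Fix a policy, and let $L=L^*$. If it is an $m$-deadline policy, we may take $L=L_m$ instead. Truncating a rule at a time $s\ge1$ keeps it in the corresponding class; for a deadline vector, it replaces each $d_k$ by $\min\{d_k,s\}$. Truncating at $s<1$ makes $p=0$. Hence every truncated rule satisfies $\E[X]\ge Lp$.

Let $D_s$ be the time from $s$ until some update generated at or after $s$ is served. Fix $h>0$. Consider the updates generated in $[s,s+\min\{D_s,h\})$, and truncate them at time $s+h$. Apply $\E[X]\ge Lp$ to each of them, conditionally on the history at its generation, and sum. This gives
\[
\E[\min\{D_s,h\}]\ge L\,\Prb(D_s\le h).
\]
The left side is also at least $h\,\Prb(D_s>h)$, so it is at least $Lh/(L+h)$.

If $s\le t<s+D_s$, then $s\ge u(t)$. Thus $\Delta(t)$ is at least the measure of the set of such $s$, and
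\[
\E\int_0^\tau\Delta(t)\,dt\ge\int_0^\tau\E[\min\{D_s,\tau-s\}]\,ds\ge\int_0^\tau\frac{Lh}{L+h}\,dh .
\]
Dividing by $\tau$ and letting $\tau\to\infty$ gives $\Av\ge L$.

\emph{Upper bound in (a).} Repeat a deadline vector with $p>0$, without idling. The times $Y$ between served updates are i.i.d., and the renewal-reward theorem gives $\Av=\E[X\mid\CS]+\E[Y^2]/(2\E[Y])$. Conditioning on the first update gives $\E[Y]=\E[X]/p$ and $p\,\E[Y^2]=\E[X^2]+2\,\E[X;\CS^c]\,\E[Y]$. Therefore
\begin{equation}\label{exact}
\Av=\frac{\E[X]}p+\frac{\E[X^2]}{2\E[X]} .
\end{equation}

Now take $\mathbf d\in\mathcal D_m$ with ratio $\ell<\infty$, and define
\[
g(s)=\E[\min\{X,s\}]-\ell\,\Prb(\CS,\,X\le s).
\]
This function is lower semicontinuous, equals $s$ for $s<1$, and vanishes at $d_K$. Its minimum on $[0,d_K]$ is therefore attained at some $s^*\ge1$, and $g(s^*)\le0$.

Truncate $\mathbf d$ at $s^*$, and let $X'=\min\{X,s^*\}$. The new vector has ratio at most $\ell$, since $g(s^*)\le0$. For $s<s^*$, the inequality $g(s^*)\le g(s)$ gives $\E[(X'-s)^+]\le\ell\,\Prb(X'>s)$. Integrating over $s$ yields $\E[X'^2]/2\le\ell\,\E[X']$. By \eqref{exact}, the new vector has $\Av\le2\ell$.

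\emph{Part (b).} We first prove the following claim. Let $1\le t_1<\cdots<t_m$ be checkpoints. If a rule drops only at checkpoints, terminates by $t_m$, and has ratio $\lambda<\infty$, then $L_m\le\lambda$.

Minimize $\E[X]-\lambda p$ over all such rules by backward induction. The minimum is at most $0$. Given the history at $t_i$, the outstanding service times are i.i.d.\ with law $F$ conditioned to exceed $t_i$. So the optimal future cost is a function $J_i(k)$ of $k=A(t_i)$. We have $J_i(k)=-\lambda$ for $k\ge K$. For $k<K$, we have $J_m(k)=0$ and, for $i<m$, $J_i(k)=\min\{0,C_i(k)\}$, where
\[
C_i(k)=\E\big[\min\{T_N(K),t_{i+1}\}-t_i+J_{i+1}(A(t_{i+1}))\ \big|\ A(t_i)=k\big].
\]
Declaring one outstanding device to have already acknowledged cannot increase $T_N(K)$ or decrease $A(t_{i+1})$. By induction, $J_i\ge-\lambda$, and both $C_i$ and $J_i$ are nonincreasing in $k$.

Hence some optimal rule drops at the first $t_i$ with $A(t_i)<k_i$, for thresholds $k_i\le K$ with $k_m=K$. This rule is the deadline vector $d_k=\min\{t_i:k_i\ge k\}$, which lies in $\mathcal D_m$. It satisfies $1\le\E[X]\le\lambda p$, which proves the claim.

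Next take any rule with ratio $\ell<\infty$, and choose $r>1$ with $r^m>\ell$. Postpone each drop to the next of the checkpoints $r,r^2,\ldots,r^m$, and terminate by $r^m$. Since $X\ge1$, the duration grows by a factor of at most $r$. The success probability falls by at most $\Prb(X>r^m)\le p\ell/r^m$. By the claim,
\[
L_m\le\frac{r\ell}{1-\ell/r^m}.
\]
The choice $r^m=2\ell$ gives $L_m\le(2\ell)^{1+1/m}$. Also $L_m=L_K$ for $m\ge K$, so letting $m\to\infty$ and then $r\to1$ gives $L_K\le\ell$. Take the infimum over rules in both bounds.

\emph{Part (c).} The assumption gives the service time a geometrically decaying tail, so $\mu=\E[T_N(K)]$ is finite. When a deadline vector drops an update, the residual service times are conditionally independent and stochastically no larger than fresh ones. The conditional mean of the residual time to the quorum is thus at most $\mu$. Hence $\mu\le\E[X]+(1-p)\mu$, which gives $L_K\ge\mu$. The ratio of a hard deadline tends to $\mu$ as $T_{\mathrm D}\to\infty$. Therefore $L_1=L_K=L^*$. \qed

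\subsection*{B. Proof of Proposition \ref{p2}}
Fix $\mathbf d\in\mathcal D_m$. We may assume $F(d_1)>0$, since otherwise its ratio $\ell$ and $H(\mathbf d)$ are both infinite. Put
\[
P_k=\Prb(T_N(i)\le d_i\text{ for all }i\le k),\qquad\Pi_k=\prod_{i\le k}q(d_i),
\]
with $P_0=\Pi_0=1$. Then $p=P_K$. The indices with $q(d_i)<1$ form an initial segment. A union bound over the distinct devices that meet these deadlines gives $P_k\le\Pi_k$.

Choose $K$ disjoint groups of $g=\lfloor N/K\rfloor\ge N/(2K)$ devices. Group $i$ produces an ACK by time $d_i$ with probability
\[
1-(1-F(d_i))^g\ge\tfrac12\min\{1,gF(d_i)\}\ge q(d_i)/(4K).
\]
So $p\ge(4K)^{-K}\Pi_K$. Moreover, $\E[X]\le\sum_kd_kP_{k-1}\le\sum_kd_k\Pi_{k-1}$. Thus $\ell\le K(4K)^KH(\mathbf d)$.

For the converse, let $t_0=\inf\{t\ge1:NF(t)\ge1/2\}\in[1,\infty]$ and $d_k'=\min\{d_k,t_0\}$. Then $\mathbf d'\in\mathcal D_m$, and $q(d_k')\ge q(d_k)/2$ by right-continuity.

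Fix $k$, and let $r\le k-1$ be the number of indices $i$ with $d_i<d_k'$. Select one device from each of the first $r$ groups. Consider the event that the $i$-th selected device has service time at most $d_i$ for each $i\le r$, while all other devices have service time at least $d_k'$. On this event, $X\ge d_k'$. The events for different selections are disjoint. The condition on the other devices has probability at least $1/2$, because $\Prb(T_{n,j}<d_k')\le1/(2N)$. Therefore
\[
\Prb(X\ge d_k')\ge\frac12\prod_{i\le r}gF(d_i)\ge(2K)^{-K}\Pi_{k-1}.
\]
Together with $p\le\Pi_K$, this gives
\[
\ell\ge\frac{(2K)^{-K}d_k'}{\prod_{i\ge k}q(d_i)}\ge\frac{(4K)^{-K}d_k'}{\prod_{i\ge k}q(d_i')}.
\]
Maximizing over $k$ yields $\ell\ge(4K)^{-K}H(\mathbf d')\ge(4K)^{-K}H_m$. Finally, \eqref{equiv} follows from Proposition \ref{p1}. \qed

\subsection*{C. Proof of Proposition \ref{p3}}
Let $\tilde q(t)=\min\{1,(t/S)^\beta\}$. Since $\frac12\min\{1,y\}\le1-e^{-y}\le y$ for $y\ge0$, we have $q(t)\le\tilde q(t)\le2q(2t)$ for $t\ge1$. Replacing $q$ by $\tilde q$ therefore changes $H_m$ by a factor of at most $2^{K+1}$.

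After this replacement, deadlines above $S$ can be lowered to $S$ without increasing $H$. Put $x_k=\log(S/d_k)\in[0,\log S]$. Then $\log H(\mathbf d)=\log S-g$, where
\[
g=\min_k\Big(x_k-\beta\sum_{i\ge k}x_i\Big).
\]
For a single deadline, $g=(1-K\beta)x_1$, whose largest value is $\max\{0,1-K\beta\}\log S$.

For a general vector, let $\sigma_k=g+\beta\sum_{i\ge k}x_i$. Then $\sigma_k\le x_k$, so $\sigma_{k+1}=\sigma_k-\beta x_k\le(1-\beta)\sigma_k$. Hence $g=\sigma_{K+1}\le(1-\beta)^K\log S$. Equality holds for $x_k=(1-\beta)^{k-1}\log S$. Now apply \eqref{equiv}. \qed

\subsection*{D. Proof of Proposition \ref{p4}}
On $[0,\infty)$, the function $U$ is strictly increasing and locally Lipschitz, with $U'(x)=U(x)-U(x-1)$ almost everywhere. Put $M=U(m)-1$. The map $w(x)=(U(m)-U(x))/M$ is a decreasing bijection from $[0,m]$ onto $[0,1]$, and $\Gamma_m-w(x)=U(x)/M$.

Let $\nu$ be the measure on $[0,m]$ with $\nu([x,m])=\psi(w(x))$, and write $w_i=w(x_i)$. With $\max\emptyset=0$, telescoping and Fubini's theorem give
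\begin{equation}\label{change}
MG_\psi(\mathbf w)=\int\max\{U(x_i):x_i\le y\}\,d\nu(y),\qquad
M\int_0^1\psi=\int(U(y)-1)\,d\nu(y).
\end{equation}

(a) Call $\{s,s+1,\ldots,s+m-1\}$ with $s\in(0,1)$ a \textit{unit grid}. Let the $x_i$ be the points of a unit grid with $s$ uniformly distributed. For $y\in[0,m]$, the largest point of $s+\mathbb Z$ not exceeding $y$ is uniform on $(y-1,y]$. It is either a grid point or negative. By \eqref{renew}, the first integrand in \eqref{change} has mean $U(y)-1$. So the average of $G_\psi$ over unit grids equals $\int_0^1\psi$, which proves (a).

(b) Choose $\psi(w(x))=U(m-x)$. Then $\nu$ has density $U'(m-y)$ and a unit atom at $m$. For all points $x_i$ and all $y\in[0,m]$,
\[
\max\{U(x_i):x_i\le y\}\le U(y-1)+\sum_{i:\,x_i\le y}\big(U(x_i)-U(y-1)\big)^+ .
\]
Equality holds for unit grids. Integrating gives $MG_\psi(\mathbf w)\le\int U(y-1)\,d\nu(y)+\sum_{i=1}^mJ(x_i)$, where
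\[
J(x)=\int_{[x,m]}\big(U(x)-U(y-1)\big)^+d\nu(y).
\]
The function $J$ is Lipschitz on $[0,m]$. For almost every $x$, we have $\nu([x,x+1))=U(m-x)-U(m-x-1)=U'(m-x)$, and so
\[
J'(x)=U'(x)\,\nu([x,x+1))-\big(U(x)-U(x-1)\big)U'(m-x)=0 .
\]
Thus $J$ is constant, and the upper bound on $G_\psi(\mathbf w)$ does not depend on $\mathbf w$. Every unit grid attains it. By the averaging in (a), it equals $\int_0^1\psi$. \qed

\subsection*{E. Proof of Theorem \ref{t2}}
\emph{Upper bound.} By \eqref{equiv}, it suffices to show that $H_m\le H(\mathbf d)^{\Gamma_m(1+(m-1)/K)}$ whenever $H(\mathbf d)<\infty$. Use the notation \eqref{logs}. If $\varphi_K=0$, then $H_1\le d_K\le H(\mathbf d)$, and we are done. Otherwise $\varphi_1\ge\cdots\ge\varphi_K>0$ and $\rho>0$.

Put $v_k=1-\Phi_k/\rho\in[0,1]$. Define $\psi=0$ on $[0,v_1)$, $\psi=\rho/\varphi_k$ on $[v_k,v_{k+1})$, and $\psi(1)=\rho/\varphi_K$. Then $\psi$ is nondecreasing and $\int_0^1\psi=K$. Since $d_k\le e^{\rho v_k}$,
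\begin{equation}\label{qpsi}
-\log q(e^{\rho w})\le\rho/\psi(w)\qquad\text{whenever }\psi(w)>0 .
\end{equation}

Take $\mathbf w$ from Proposition \ref{p4}(a), and let $\theta_i=(w_{i+1}-w_i)\psi(w_i)$. Then $K\le\sum_i\theta_i\le\Gamma_m\psi(w_m)$. As $\sum_i\lfloor\theta_i\rfloor\ge K-m+1$, there are integers $n_i\ge0$ with sum $K$ such that $n_i\le\theta_i$ for $i<m$ and $n_m\le\theta_m+m-1$.

Let $\mathbf d'\in\mathcal D_m$ contain the entry $e^{\rho w_i}$ with multiplicity $n_i$. By \eqref{qpsi},
\[
\frac{\log H(\mathbf d')}\rho\le\max_i\Big(w_i+\sum_{l\ge i:\,n_l>0}\frac{n_l}{\psi(w_l)}\Big)
\le\Gamma_m+\frac{m-1}{\psi(w_m)}\le\Gamma_m\Big(1+\frac{m-1}K\Big).
\]

\emph{Lower bound.} Take $\psi$ from Proposition \ref{p4}(b). Rescale it so that $\int_0^1\psi=K$, and extend it by $\psi(w)=\psi(1)\ge K$ for $w>1$. For $\rho>0$, define
\[
F(e^{\rho w})=N^{-1}e^{-\rho/\psi(w)},\qquad w\ge0,
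\]
and put the remaining mass at $\infty$.

We first bound $H_K$. Let $v_1=0$, $v_{k+1}=v_k+1/\psi(v_k)$ and $d_k=e^{\rho v_k}$. Every term in \eqref{H} equals $e^{\rho v_{K+1}}$. Moreover,
\[
\int_0^{v_{K+1}}\psi\le\sum_{k=1}^K\frac{\psi(v_{k+1})}{\psi(v_k)}\le K+\frac{\psi(1)-\psi(0)}{\psi(0)}=K+U(m)-1\le K+2m .
\]
Hence $v_{K+1}\le1+2m/K$, and $H_K\le e^{\rho(1+2m/K)}$.

We next show that $H_m\ge e^{\rho\Gamma_m}$. Suppose that some $\mathbf d\in\mathcal D_m$ has $H(\mathbf d)<e^{\rho\Gamma_m}$. Let its distinct entries be $e^{\rho w_1}<\cdots<e^{\rho w_r}$, with multiplicities $n_i$. Then $\sigma_i=\sum_{l\ge i}n_l/\psi(w_l)<\Gamma_m-w_i$ for every $i$. With the convention $\psi(w_0)=0$, summation by parts gives
\[
K=\sum_{i=1}^r\sigma_i\big(\psi(w_i)-\psi(w_{i-1})\big)
<\sum_{i=1}^r\big(\Gamma_m-\min\{w_i,1\}\big)\big(\psi(w_i)-\psi(w_{i-1})\big).
\]
The last sum is $G_\psi$ at the points $\min\{w_i,1\}$, with a point repeated if $r<m$. It is at most $K$ by Proposition \ref{p4}(b), which is a contradiction.

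By \eqref{equiv}, $\Av^*\lesssim_Ke^{\rho(1+2m/K)}$ and $e^{\rho\Gamma_m}\lesssim_K\Av_m$. For large $R$, choose $\rho$ so that the upper bound on $\Av^*$ equals $R$. For bounded $R$, use $\Av_m\ge1$. \qed

\subsection*{F. Proof of Theorem \ref{t3}}
Proposition \ref{p1} gives $\Av_m\le2(2\Av^*)^{1+1/m}\le8(\Av^*)^{1+1/m}$, which proves all the upper bounds. For the lower bounds, let $K=\lceil\alpha N\rceil$, and let $Q$ be the standard normal tail function.

\emph{A Gaussian limit.} Fix an integer $n\ge2$, times $1\le t_1<\cdots<t_n$, variances $0=V_0<V_1<\cdots<V_n$, and $z\in\mathbb R$. Put $\kappa=\alpha/((1-\alpha)V_n)$, and define $f_l$ by $f_l/(1-f_l)=\kappa V_l$, so that $f_n=\alpha$. For large $N$, let the service time take values in $\{t_1,\ldots,t_n,\infty\}$, with
\[
F(t_l)=f_l\quad(l<n),\qquad F(t_n)=\alpha-z(1-\alpha)\sqrt{\kappa/N}.
\]
Define $W_0^N=0$ and
\[
W_l^N=\frac{A(t_l)-NF(t_l)}{(1-f_l)\sqrt{\kappa N}} .
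\]
Then $A(t_n)\ge K$ if and only if $W_n^N\ge z$, while $\Prb(A(t_{n-1})\ge K)\to0$.

For $l\le l'$, the covariance of $W_l^N$ and $W_{l'}^N$ tends to $V_l$. By the central limit theorem, $(W_l^N)$ converges in law to a centered Gaussian vector $(W_l)$ with independent increments and variances $V_l$. The limit has a continuous distribution, so the probabilities of orthants converge uniformly.

For each $L<\infty$, the following holds for all large $N$. \emph{If $L_m<L$, then there are $r\le m$, indices $l_1<\cdots<l_r=n$, and levels $z_1,\ldots,z_r$ with $z_r=z$, such that the events $C_i=\{W_{l_h}\ge z_h\text{ for all }h\le i\}$ satisfy}
\begin{equation}\label{gauss}
t_{l_i}\Prb(C_{i-1})\le2L\,\Prb(C_r),\qquad i=1,\ldots,r .
\end{equation}
Here $C_0$ is the sure event.

To see this, take a vector in $\mathcal D_m$ with ratio below $L$. It has $p>1/L$, so $d_1\ge t_1$. Round each deadline down to the nearest $t_l$. This preserves $p$ and does not increase $X$. For large $N$, the bound $p>1/L$ forces the last deadline to be $t_n$. The vector then performs tests $W_{l_i}^N\ge z_i$, with $z_r=z$. If the first $i-1$ tests are passed and $A(t_{n-1})<K$, then $X\ge t_{l_i}$. Hence
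\[
t_{l_i}\big(\Prb(C_{i-1})-o(1)\big)\le L\big(\Prb(C_r)+o(1)\big),\qquad\Prb(C_r)\ge1/L-o(1),
\]
uniformly over such vectors. This proves \eqref{gauss}.

\emph{Part (a).} For $R\le6$, the bound follows from $\Av_1\ge1$. Otherwise let $S=R/6$, $n=2$, $t_1=1$, $t_2=S$, $V_2=1$ and $Q(z)=1/S$. For $m=1$, condition \eqref{gauss} reads $S^2\le2L$. So $L_1\ge S^2/3$ for large $N$.

Consider the rule that continues past $t_1$ if and only if $W_1^N\ge z$, and terminates by $t_2$. It has $\E[X]\le1+S\,\Prb(W_1^N\ge z)$ and $p\ge\Prb(W_1^N\ge z,\,W_2^N\ge z)$. As $N\to\infty$ and then $V_1\to1$, these bounds tend to $2$ and $1/S$. We can thus arrange $L^*\le3S$. Then $\Av^*\le R$ and $\Av_1\ge R^2/108$.

\emph{Part (b): the construction.} Put $\eta=1/m$, $\delta=1/(m+\log_2m+4.5)$ and $\psi(u)=u+\eta$. Fix $n$ so large that
\begin{equation}\label{choose}
\frac{1+\delta}{1+1/n}>1+\frac1{m+\log_2m+5}.
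\end{equation}
For large $S=e^\rho$, set
\[
t_l=S^{l/n},\qquad V_l=\int_0^{l/n}\psi^2,\qquad Q(x)=S^{-1/n},\qquad z=x\sum_{l=1}^n\sqrt{V_l-V_{l-1}} .
\]
As $S\to\infty$, we have $x\sim\sqrt{2\rho/n}$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{zlow}
z\ge(1-o(1))\sqrt{2\rho}\int_0^1\psi .
\end{equation}

Consider the rule that continues past $t_l$, for $l<n$, if and only if $W_l^N-W_{l-1}^N\ge x\sqrt{V_l-V_{l-1}}$, and terminates by $t_n$. The update is served whenever all $n$ increments are this large. As $N\to\infty$,
\[
\liminf p\ge Q(x)^n=1/S,\qquad\limsup\E[X]\le\sum_{l=1}^nt_lQ(x)^{l-1}=nS^{1/n}.
\]
So $\Av^*\le4nS^{1+1/n}$ for large $N$.

We will show that $L_m\ge S^{1+\delta}/2$ when $S$, and then $N$, is large. Setting $R=4nS^{1+1/n}$ and using \eqref{choose} then proves (b).

\emph{Part (b): the level that $m$ tests can reach.} Suppose that \eqref{gauss} holds with $2L=S^{1+\delta}$. Put $l_0=0$, $u_i=l_i/n$ for $i\le r$, $u_{r+1}=1+\delta$, and $a_i=u_i-u_{i-1}$. For $i\le r$, let $\lambda_i$ be the root mean square of $\psi$ on $[u_{i-1},u_i]$. The $\lambda_i$ are positive and increasing, and
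\[
W_{l_i}-W_{l_{i-1}}=\lambda_i\sqrt{a_i}\,\xi_i
\]
for independent standard normal variables $\xi_i$. Define $y_i$ by $\E[\xi_i\mid C_r]=\sqrt{2\rho}\,y_i$.

The event $C_{i-1}$ contains $C_r$ and is independent of $(\xi_i,\ldots,\xi_r)$. Jensen's inequality and \eqref{gauss} therefore give
\[
\exp\Big(2\rho\sum_{h\ge i}y_h^2\Big)\le\E\Big[\exp\Big(\sqrt{2\rho}\sum_{h\ge i}y_h\xi_h\Big)\Bigm|C_r\Big]
\le S^{1+\delta-u_i}\exp\Big(\rho\sum_{h\ge i}y_h^2\Big).
\]
That is, $\sum_{h=i}^ry_h^2\le1+\delta-u_i=\sum_{h=i}^ra_{h+1}$ for every $i$. Since the $\lambda_h$ increase, summation by parts gives $\sum_h\lambda_hy_h^2\le\sum_h\lambda_ha_{h+1}$. As $z\le\E[W_n\mid C_r]$, we obtain
\begin{equation}\label{zup}
\frac z{\sqrt{2\rho}}\le\sum_{h=1}^r\lambda_hy_h\sqrt{a_h}\le\sum_{h=1}^r\lambda_h\frac{y_h^2+a_h}2\le\sum_{h=1}^r\lambda_hb_h,
\qquad b_h=\frac{a_h+a_{h+1}}2 .
\end{equation}

\emph{Part (b): the contradiction.} For $h\le r+1$, let $\mu_h=\eta+(u_{h-1}+u_h)/2$, so that $b_h=\mu_{h+1}-\mu_h$ for $1\le h\le r$. Put $b_0=\mu_1-\eta$ and $\varepsilon_h=\min\{1,b_h/\mu_h\}$. Since $a_h\le2\min\{b_h,\mu_h\}$,
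\[
\lambda_h=\sqrt{\mu_h^2+a_h^2/12}\le\mu_h+\frac{a_h^2}{24\mu_h}\le\mu_h+\frac{b_h\varepsilon_h}6 .
\]
We have $2\mu_hb_h=\mu_{h+1}^2-\mu_h^2-b_h^2$, $\mu_1^2\ge\eta^2+b_0^2$, $\mu_{r+1}=1+\eta+\delta/2$ and $2\int_0^1\psi=(1+\eta)^2-\eta^2$. It follows that
\begin{equation}\label{deficit}
2\sum_{h=1}^r\lambda_hb_h-2\int_0^1\psi\le(1+\eta)\delta+\frac{\delta^2}4-\Big[b_0^2+\sum_{h=1}^rb_h^2\Big(1-\frac{\varepsilon_h}3\Big)\Big].
\end{equation}

Next, $\varepsilon_h\le\log_2(\mu_{h+1}/\mu_h)$, so $\sum_h\varepsilon_h\le\log_2(\mu_{r+1}/\eta)\le\log_2(m+3/2)$. Also $(1-\varepsilon_h/3)^{-1}\le1+\varepsilon_h/2$ and $\sum_{h=0}^rb_h=1+\delta/2$. By the Cauchy--Schwarz inequality, the bracket in \eqref{deficit} is at least $(1+\delta/2)^2/D$, where
\[
D=m+1+\tfrac12\log_2(m+3/2).
\]
The right side of \eqref{deficit} is therefore at most $(1+\delta/2)^2\big((1+\eta)\delta-1/D\big)$. This constant depends only on $m$. It is negative, because
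\[
(1+\eta)D\le m+3+\log_2(5m/2)<1/\delta .
\]
Thus \eqref{zup} contradicts \eqref{zlow} for large $S$. So \eqref{gauss} cannot hold, and $L_m\ge S^{1+\delta}/2$ for all large $N$. \qed

\end{document}
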